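# The Euler characteristic decides whether the quasi-normal homotopy can be made globally convergent on one-ended unbounded constraint sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Su, Li and Xu gave conditions for the combined homotopy interior point method, with a quasi-normal field $\xi$, to converge on unbounded sets. We show that their conditions, which include an extra inequality on $\xi$, force the feasible set to be convex. We then ask when a better choice of $\xi$ makes that inequality unnecessary.

Let $X$ be an unbounded set defined by smooth inequalities, with connected strictly feasible set. Suppose that $X$ satisfies the quasi-normal cone condition and carries an objective with no solution at infinity. If the Euler characteristic $\chi(X)$ is at most $0$, we construct one such objective that defeats every $\xi$: the path tends to infinity from almost every initial point with $x$-component in a prescribed ball and sufficiently small multipliers. If $\chi(X)\ge 1$ and $X$ has one end, every such objective is solved with a suitable $\xi$. For polynomial constraints both statements hold for coercive polynomial objectives, and in the second a single $\xi$ serves for all of them.

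**Keywords:** combined homotopy; quasi-normal cone condition; unbounded non-convex sets; solution at infinity; Euler characteristic

## 1 Introduction

We study the problem

$$\min_{x\in R^n} f(x)\quad\text{s.t. } u_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

where $n\ge2$, $m\ge1$, and $f$ and the $u_i$ are $C^\infty$ functions. A point $x$ is a Karush-Kuhn-Tucker (K-K-T) point if, for some $y\in R^m$,

$$\nabla f(x)+\nabla u(x)y=0,\qquad y^Tu(x)=0,\qquad u(x)\le0,\qquad y\ge0. \tag{2}$$

The combined homotopy interior point (CHIP) method applies the probability-one technique of Chow *et al.* [1] to (2). Feng *et al.* [2] proved its convergence on bounded sets under the normal cone condition. Liu *et al.* [3] replaced the normals by a field $\xi$ that the user may choose, which gives the quasi-normal cone condition; see [4, 5] for extensions.

For unbounded sets, the notion of a solution at infinity was introduced in [6, 7]. Su, Li and Xu [8] combined it with the quasi-normal cone condition. They observed that it does not control the terms containing $\xi$, and they added an inequality, their assumption $(A_5)$, for that purpose. Related inequality techniques for fixed point problems appear in [9]. These results give sufficient conditions, and we know of none that says how far they can be relaxed.

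We first show that the assumptions of [8] exclude all non-convex sets. The question is therefore whether $(A_5)$ can be removed when $\xi$ is chosen as well as possible. For connected sets with one end, the answer is yes exactly when $\chi(X)>0$. Theorem 2.1 constructs an objective that defeats all fields when $\chi(X)\le0$. Theorem 2.2 shows that this is the only obstruction on such sets.

The indices of the K-K-T points of a compact regular region are known to sum to its Euler characteristic; see Simsek *et al.* [10] and also [11]. Lemma 2.3 is a version of that fact for unbounded sets. Such a count produces an unbounded branch of the zero set whenever $\chi(X)\ne1$, but it does not say whether this is the branch being followed. Our two constructions settle that point. Their tools are classical: Hopf's degree theorem, the disc theorem [12], and the creation of pairs of critical points [13].

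## 2 Main results

Let $X=\{x:u(x)\le0\}$, $X^0=\{x:u(x)<0\}$, $\partial X=X\setminus X^0$ and $B(x)=\{i:u_i(x)=0\}$. We write $D_R$ for the open ball of radius $R$ about the origin and $S_R$ for its boundary.

A *quasi-normal field* is a tuple $\xi=(\xi_1,\dots,\xi_m)$ of $C^2$ maps $R^n\to R^n$ with the following properties at every $x\in X$. The labels are those of [8].

$(A_2)$ If $\sum_{i\in B(x)}(y_i\nabla u_i(x)+\alpha_i\xi_i(x))=0$ with $y_i,\alpha_i\ge0$, then all these coefficients vanish.

$(A_3)$ The cone $\{x+\sum_{i\in B(x)}\alpha_i\xi_i(x):\alpha_i\ge0\}$ meets $X$ only at $x$.

A *solution at infinity* is a sequence $x^{(k)}\in X$ with $\|x^{(k)}\|\to\infty$ such that, for each $\zeta\in X$, there are $y^{(k)}\ge0$ with

$$\lim_{k\to\infty}(\zeta-x^{(k)})^T\big(\nabla f(x^{(k)})+\nabla u(x^{(k)})y^{(k)}\big)\in[0,+\infty]. \tag{3}$$

Assumption $(A_1)$ says that $X^0\ne\emptyset$ and that no such sequence exists. It is preserved if $f$ is changed on a compact set or multiplied by a positive constant.

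By $(A_2)$ and compactness, for each $x^*\in X$ there is $\kappa_0>0$ such that, for $x$ near $x^*$ and all $y_i,\alpha_i\ge0$,

$$\Big\|\sum_{i\in B(x^*)}\big(y_i\nabla u_i(x)+\alpha_i\xi_i(x)\big)\Big\|\ge\kappa_0\sum_{i\in B(x^*)}(y_i+\alpha_i). \tag{4}$$

In particular, multipliers are locally bounded, and limits of K-K-T points are K-K-T points, also when the objective varies in the $C^1$ topology.

Gordan's theorem and a partition of unity give a bounded smooth vector field $V$ with $\nabla u_i(x)^TV(x)<0$ for $x\in X$ and $i\in B(x)$. Its flow carries $X$ into $X^0$ at all positive times. Hence $X$ is the closure of $X^0$, and the two sets are homotopy equivalent.

The problem in [8] may also have equality constraints $v(x)=0\in R^l$, which are then included in the definitions of $X$ and $X^0$ and come with fields $\eta=(\eta_1,\dots,\eta_l)$. There, $(A_2)$ also requires the columns of $(\nabla v(x),\eta(x))$ to be linearly independent, and $(A_5)$ requires, for all $\zeta\in X$,

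$$u_i(\zeta)-u_i(x)\ge(\zeta-x)^T\xi_i(x)y_i,\qquad v(\zeta)^T-v(x)^T\ge(\zeta-x)^T\eta(x).$$

The quantifiers on $x$ and $y$ are not stated in [8]. We ask only that, for each $x\in X^0$, these inequalities hold with at least one $y=y(x)$.

**Proposition 2.1** *Under the assumptions of [8], $l=0$ and $X$ is convex.*

*Proof* Suppose that $l\ge1$, and let $x\in X^0$. Near $x$, the set $X$ is the manifold $v=0$. By $(A_5)$, the function $\zeta\mapsto\zeta^T\eta_1(x)$ attains its maximum over $X$ at $x$. So $\eta_1(x)$ lies in the range of $\nabla v(x)$, contrary to $(A_2)$. Thus $l=0$.

The extended-valued convex function

$$U(\zeta)=\sup\{u_i(x)+(\zeta-x)^T\xi_i(x)y_i(x):x\in X^0,\ 1\le i\le m\}$$

equals $\max_iu_i$ on $X^0$. On a segment with end points $p,q\in X^0$ we have $U\le\max\{U(p),U(q)\}<0$. If the segment left $X^0$, then $\max_iu_i$ would tend to $0$ at the first exit point, which is impossible. So $X^0$ and its closure $X$ are convex. □

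From now on we consider (1) without $(A_5)$, under the following standing assumption.

**(S)** $X$ is unbounded, $X^0$ is nonempty and connected, and $X$ has a quasi-normal field.

We say that $X$ has *one end* if $X^0\setminus D_R$ has exactly one unbounded component for all large $R$.

For an initial point $w^{(0)}=(x^{(0)},y^{(0)})\in X^0\times R^m_{++}$, put $a=x^{(0)}$ and $c_i=-y_i^{(0)}u_i(a)>0$. The homotopy of [8] is the system

$$(1-\lambda)\Big[\nabla f(x)+\nabla u(x)y+\lambda\sum_iy_i^2\xi_i(x)\Big]+\lambda(x-a)=0,\qquad y_iu_i(x)=-\lambda c_i. \tag{5}$$

Eliminating $y_i=-\lambda c_i/u_i(x)$, we obtain an equivalent equation on $X^0\times(0,1]$:

$$h(x,\lambda):=(1-\lambda)[\nabla f(x)+\lambda E(x,\lambda)]+\lambda(x-a)=0,\qquad E=\sum_i\Big(\frac{c_i\nabla u_i}{-u_i}+\frac{\lambda^2c_i^2\xi_i}{u_i^2}\Big). \tag{6}$$

Call $w^{(0)}$ *regular* if $0$ is a regular value of $h$. Since $\partial h/\partial a=-\lambda I$, the parameterized Sard theorem [1] shows that almost every $w^{(0)}$ is regular.

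Let $w^{(0)}$ be regular. Because $h(x,1)=x-a$, the component of $h^{-1}(0)$ through $(a,1)$ is a curve $\Gamma=\{(x(s),\lambda(s)):s\ge0\}$ with no limit point in $X^0\times(0,1]$ as $s\to\infty$. Define a tangent vector $T$ of $h^{-1}(0)$ by

$$T^Te=\det\begin{pmatrix}Dh\\ e^T\end{pmatrix}\quad\text{for all }e\in R^{n+1}. \tag{7}$$

Its $\lambda$-component is $\det\partial_xh$, which equals $1$ at $(a,1)$. Therefore $\Gamma$ always runs in the direction $-T$.

We call the homotopy *globally convergent for* $(f,\xi)$ if, for almost every $w^{(0)}$, the path $(x(s),y(s))$ is bounded, $\lambda(s)\to0$, and all its limit points solve (2).

One condition will cover both $(A_1)$ and coercive polynomials. Call $f$ *admissible with radius* $R_0>0$ if no $x\in X$ with $\|x\|\ge R_0$ is a K-K-T point or satisfies

$$\theta\nabla f(x)+\nabla u(x)y+x=0\quad\text{for some }\theta\ge0,\ y\ge0\text{ with }-y^Tu(x)\le1. \tag{8}$$

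This is a variant of the absence of exceptional families [14]. Part (b) below uses a standard curve argument from polynomial optimization; compare [15].

**Lemma 2.1** *The objective $f$ is admissible if (a) it has no solution at infinity, or (b) $f$ and the $u_i$ are polynomials and $f$ is coercive on $X$.*

*Proof* Suppose that $f$ is not admissible.

(a) There is a sequence $x^{(k)}$ tending to infinity that consists of K-K-T points, or of solutions of (8) with all $\theta_k>0$, or of solutions of (8) with all $\theta_k=0$.

In the first case, (3) holds with limit $0$. In the second, the multipliers $y^{(k)}/\theta_k$ turn the expression in (3) into $(1+o(1))\|x^{(k)}\|^2/\theta_k$. This converges in $[0,+\infty]$ along a subsequence independent of $\zeta$. In the third, the multipliers $(1+\|\nabla f(x^{(k)})\|)y^{(k)}$ give the limit $+\infty$. Each case yields a solution at infinity.

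(b) Curve selection [16] gives a semialgebraic $C^1$ curve of solutions of (2), or of (8), with $\|x(r)\|=r$ for large $r$. Coercivity and monotonicity give $(f\circ x)'>0$ for large $r$. Every semialgebraic function $\phi(r)$ eventually satisfies $|\phi'|\le C|\phi|/r$, so

$$\Big|\sum_iy_i(u_i\circ x)'\Big|\le C|y^Tu|/r.$$

Multiply the stationarity equation by $x'(r)^T$. From (2) we get $(f\circ x)'=0$, and from (8) we get $r\le C/r$. Both are impossible for large $r$. □

**Lemma 2.2** *Let $(x^{(k)},\lambda_k)\to(x^*,\lambda^*)$ be zeros of (6) for a fixed field $\xi$ and for data $(f_k,a_k,c_k)\to(f,a,c)$. Here $f_k\to f$ locally in $C^1$, $a\in X^0$ and $c>0$. If $\lambda^*>0$, then $x^*\in X^0$. If $\lambda^*=0$, then $y^{(k)}$ is bounded and each limit point of $(x^{(k)},y^{(k)})$ solves (2).*

*Proof* For $i\notin B(x^*)$, the sequence $y_i^{(k)}$ is bounded. For $i\in B(x^*)$, (4) and (5) show that $(1-\lambda_k)y_i^{(k)}$ and $(1-\lambda_k)\lambda_k(y_i^{(k)})^2$ are bounded. This proves the assertion for $\lambda^*=0$.

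Suppose that $\lambda^*>0$ and $B(x^*)\ne\emptyset$. Then $y_i^{(k)}\to\infty$ for $i\in B(x^*)$. The second bound gives $(1-\lambda_k)y_i^{(k)}\to0$ and $\lambda^*=1$. Along a subsequence, (5) tends to $x^*+\sum_{i\in B(x^*)}\alpha_i\xi_i(x^*)=a$ with $\alpha_i\ge0$. Since $a\ne x^*$, this contradicts $(A_3)$. □

Thus every finite limit point of $\Gamma$ is a pair $(x^*,0)$ with $x^*$ a K-K-T point, and global convergence amounts to boundedness of $x(s)$. Below, the degree of a map on an open set is used whenever its zero set is compact.

**Lemma 2.3** *Let $f$ be admissible with radius $R_0$, and let $R\ge R_0$. Then $X$ has the homotopy type of a compact manifold with boundary, and*

$$\deg\big(h(\cdot,\lambda),X^0\cap D_R\big)=\chi(X)\quad\text{for all small }\lambda>0.$$

*Proof* Put $\beta=-\sum_ic_i\log(-u_i)$ and $\varphi=\frac12\|x\|^2+\lambda\beta$. Then $\nabla\varphi=x+\nabla u(x)y$, with $y$ as in (5).

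Consider the zeros of $(1-\theta)h+\theta\nabla\varphi$ in $X^0\cap\overline{D}_R$, for $0\le\theta\le1$ and $\lambda\le\frac12$. The coefficient of $\nabla u(x)y$ is at least $\frac12$, so (4) bounds $y$ uniformly on these zeros. For fixed $\lambda$ they therefore stay away from $\partial X$.

If such zeros lay on $S_R$ for a sequence $\lambda\to0$, a limit point would satisfy $(1-\theta)\nabla f+\nabla u\,y+\theta x=0$ and $y^Tu=0$, contrary to admissibility. So $h(\cdot,\lambda)$ and $\nabla\varphi$ have the same degree on $X^0\cap D_R$ for small $\lambda$.

Assume also that $2\lambda\sum_ic_i\le1$. By admissibility, all critical points of $\varphi$ lie in $D_{R_0}$. For any large $r$, a minimizer of $\frac12\|x\|^2+2\lambda\beta$ on $X^0\cap\overline{D}_r$ satisfies $(1+\mu)x+2\nabla u(x)y=0$ with $\mu\ge0$, so it too lies in $D_{R_0}$. This function is therefore bounded below on $X^0$, and $\varphi\ge\frac14\|x\|^2-C$.

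Since $\varphi\to+\infty$ at $\partial X$, its sublevel sets are compact. A large sublevel set is a manifold with boundary and a deformation retract of $X^0$, and $\nabla\varphi$ points outward along its boundary. The Poincaré-Hopf theorem completes the proof. □

The lower bound will come from joining every K-K-T point of even Morse index to one of odd index by a separate arc of the zero set. The next lemma supplies the model for such an arc.

**Lemma 2.4** *Let $n\ge3$, and let $O\subset R^n$ be open and connected. Suppose that the only critical points of $f$ in $O$ are $p$ and $q$, and that they are nondegenerate with indices $j$ and $j+1$.*

*Then there are a smoothly embedded closed $n$-disc $\Delta\subset O$, an orientation-preserving embedding $\psi=(\psi_1,\dots,\psi_n):\Delta\to R^n$, and a compact neighborhood $N$ of $\{p,q\}\times\{0\}$ in $\operatorname{int}\Delta\times[0,\infty)$, such that $df(x)+\tau\,d\psi_1(x)\ne0$ at every point $(x,\tau)$ of the relative boundary of $N$.*

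*Proof* *Step 1: coordinates.* Let $j'=\min\{j,n-2\}$. Choose a subspace $\Pi_p$ of codimension two on which $\nabla^2f(p)$ is nondegenerate of index $j'$. Choose a vector $e_p$ that is orthogonal to $\Pi_p$ for this form and satisfies $e_p^T\nabla^2f(p)e_p\ne0$. Choose $\Pi_q$ and $e_q$ in the same way, with the same index $j'$.

Join $p$ to $q$ by an embedded arc $\gamma:[0,1]\to O$ with $\gamma'(0)=e_p$ and $\gamma'(1)=e_q$. The covector $\nu(s)=df(\gamma(s))/(s(1-s))$ extends smoothly to $[0,1]$ and never vanishes. At the two ends it annihilates $\Pi_p$ and $\Pi_q$, respectively.

Choose a smooth covector field $\alpha(s)$ with $\alpha(\gamma')=1$ that is nowhere a multiple of $\nu$ and that annihilates $\Pi_p$ and $\Pi_q$ at the ends. This is possible by general position, since for each $s$ we must avoid at most one point of an affine space of dimension $n-1\ge2$.

Take a frame $e_1(s),\dots,e_{n-1}(s)$ of $\ker\alpha(s)$ whose last $n-2$ vectors lie in $\ker\nu(s)$. Extend all data slightly beyond $[0,1]$ and use the coordinates $(s,z)\mapsto\gamma(s)+\sum_iz_ie_i(s)$. Then

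$$f=\phi(s)+b(s)z_1+\tfrac12z^TF(s)z+O(\|z\|^3),$$

where $b(s)/(s(1-s))$ never vanishes. Since $\phi''(0)$ and $\phi''(1)$ are nonzero, the zeros of $\phi'$ in $(0,1)$ form a compact set $Z$.

For a symmetric matrix $A$ of order $n-1$, let $A_\perp$ be obtained by deleting its first row and column. When $A_\perp$ is invertible, let $d(A)$ be its Schur complement, so that $\det A=d(A)\det A_\perp$. Both $F_\perp(0)$ and $F_\perp(1)$ are nondegenerate of index $j'$.

*Step 2: an arc of zeros.* Put $\epsilon=(-1)^{j+j'+1}$. Choose a smooth function $t(s)$ that is positive on $(0,1)$, has simple zeros at $0$ and $1$, and satisfies $\epsilon t'>0$ on $Z$. Define smooth functions $r$ and $\kappa$ by $r'=-\phi'/t$ and $\kappa=-b/t$. Then $\kappa$ never vanishes, and the zero set of $r'$ is $Z$.

Let $A(s)$ be a smooth path of symmetric matrices equal to $F(s)$ at $s=0,1$. Set

$$\psi_1=r(s)+\kappa(s)z_1+\frac{z^T(A(s)-F(s))z}{2t(s)}.$$

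This function is smooth, and $df+\tau\,d\psi_1$ vanishes along the arc $(s,z,\tau)=(s,0,t(s))$. Since $b'+t\kappa'=-t'\kappa$, its Jacobian determinant there with respect to $(\tau,z)$ is

$$J=\det\begin{pmatrix}r'&-t'\kappa\,\mathbf e^T\\ \kappa\,\mathbf e&A\end{pmatrix}=\det A_\perp\cdot\big(r'd(A)+t'\kappa^2\big), \tag{9}$$

where $\mathbf e=(1,0,\dots,0)^T$ and $A_\perp$ is assumed invertible.

*Step 3: regularity of the arc.* At $s=0,1$ we have $\phi''=-t'r'$ and $b'=-t'\kappa$. So the Hessian determinant of $f$ in our coordinates is $-t'J$ at both ends. Its signs are $(-1)^j$ and $(-1)^{j+1}$, while $t'(0)>0>t'(1)$. Hence $J$ has sign $(-1)^{j+1}$ at both ends, and the last factor in (9) has sign $\epsilon$ there.

Let $d_0(s)$ be any smooth function equal to $d(F(s))$ at the ends, and put $d_1=d_0+\epsilon Cs(1-s)r'$. Then

$$\epsilon(r'd_1+t'\kappa^2)=\epsilon(r'd_0+t'\kappa^2)+Cs(1-s)(r')^2.$$

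The first term on the right is positive on $Z\cup\{0,1\}$, which is the zero set of the second. So the sum is positive on $[0,1]$ when $C$ is large.

Nondegenerate symmetric matrices of a given index form a connected set. We may therefore choose $A_\perp(s)$ nondegenerate for all $s$, interpolate the off-diagonal part of the first row and column arbitrarily, and determine $A_{11}$ by $d(A)=d_1$. Then $J\ne0$ on $[0,1]$.

Near our arc, the zero set of $df+\tau\,d\psi_1$ is now a smooth curve. It passes into $\tau<0$ at both ends, because $t'\ne0$ there. A small compact neighborhood $N$ of the arc in $\{\tau\ge0\}$ thus contains no other zeros.

Finally, $\psi=(\psi_1,\pm s,z_2,\dots,z_{n-1})$ is injective on $\gamma$, and it is nonsingular there since $\kappa\ne0$. It therefore embeds a thin disc neighborhood $\Delta$ of $\gamma$. Choose the sign to preserve orientation, and take $N$ small enough to lie over $\operatorname{int}\Delta$. □

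**Lemma 2.5** *Assume (S). Let $f_0$ be admissible, let $\chi(X)\le0$, and let $\rho>0$. There are a smooth function $f$ equal to $f_0$ outside a compact set, a compact set $K\subset X^0$, and a number $\eta_0>0$ with the following properties.*

*(i) The K-K-T points of $f$ are finitely many nondegenerate critical points in $X^0$.*

*(ii) For each $a$ with $\|a\|\le\rho$, there is a compact set $N_a\subset K\times[0,\infty)$ that is a neighborhood in $X^0\times[0,\infty)$ of $(p,0)$ for every K-K-T point $p$ of even index. On the relative boundary of $N_a$,*

$$\|\nabla f(x)+t(x-a)\|\ge\eta_0 .$$

*If the $u_i$ are polynomials, there is also a coercive polynomial $f$ with properties (i) and (ii).*

*Proof* First, $n\ge3$. If $n=2$, then $\chi(X^0)\le0$ gives a Jordan curve in $X^0$ that encloses a point $x\in\partial X$. For $i\in B(x)$, the ray from $x$ in the direction $\xi_i(x)\ne0$ meets this curve, contrary to $(A_3)$.

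*Step 1: moving the K-K-T points inside.* Let $R_0$ be a radius for $f_0$, and let $\Lambda>0$ exceed every component of every multiplier of $f_0$. Take a compactly supported smooth function $\omega$ with $0\le\omega\le1$ and $\omega=1$ on $D_{R_0}$. Put

$$f_1=f_0+\delta\Lambda\,\omega\sum_ie^{u_i/\delta}.$$

Suppose that $f_1$ has a K-K-T pair $(x_\delta,y_\delta)$ with $x_\delta\in\partial X$, for a sequence $\delta\to0$. These points lie in the support of $\omega$, so we may assume $x_\delta\to x^*$. With

$$Y_i=y_{\delta,i}+\Lambda\omega(x_\delta)e^{u_i(x_\delta)/\delta},$$

we have $\nabla f_0(x_\delta)+\nabla u(x_\delta)Y=O(\delta)$, and $Y_i\to0$ for $i\notin B(x^*)$. By (4), a subsequence of $Y$ tends to a multiplier of $f_0$ at $x^*$. Thus $x^*\in D_{R_0}$, and eventually $\omega(x_\delta)=1$. Since some constraint is active at $x_\delta$, we get $\max_iY_i\ge\Lambda$, a contradiction.

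For small $\delta$, the K-K-T set of $f_1$ is therefore a compact subset of $X^0$. All further changes will have compact support in $X^0$. After a small such change, $f_1$ satisfies (i).

*Step 2: pairing.* By Lemma 2.2, the zeros of $h(\cdot,\lambda)$ in a large ball approach the critical points of $f_1$ as $\lambda\to0$. Near these points, $h(\cdot,\lambda)\to\nabla f_1$. Lemma 2.3 therefore gives

$$\sum_p(-1)^{\operatorname{index}p}=\chi(X)\le0.$$

So we can assign distinct points of odd index to the points of even index.

Near any regular point, and for any $0\le k<n$, a function can be changed so as to create exactly two nondegenerate critical points, of indices $k$ and $k+1$ [13, Lemma 8.2]. If an assigned pair has indices $i$ and $j>i+1$, create pairs with indices $(i+1,i+2),\dots,(j-2,j-1)$. Then regroup these points into pairs with indices $(i,i+1),\dots,(j-1,j)$. We obtain a function $f_2$ and disjoint pairs of critical points with adjacent indices, which together contain all points of even index.

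Apply Lemma 2.4 to each pair in turn. For $O$, take $X^0$ with the other critical points and the earlier discs removed, which is connected. This gives disjoint discs $\Delta_k$, embeddings $\psi^k$ and sets $N_k$. After translations, the images $\psi^k(\Delta_k)$ are disjoint.

On the union of these images define $g=f_2\circ(\psi^k)^{-1}$. Let $N$ be the union of the images of the $N_k$ under $\psi^k\times\mathrm{id}$. Writing $\mathbf e_1$ for the first coordinate vector, we have, for some $\eta_1>0$,

$$\|\nabla g(z)+\tau\mathbf e_1\|\ge\eta_1\quad\text{on the relative boundary of }N. \tag{10}$$

*Step 3: placing the discs.* Choose $b\in X^0$ outside the discs with $\|b\|\ge\rho+1$. Rotate the $x$-coordinates so that $b=\|b\|\mathbf e_1$. Put

$$L(z)=b+(\varepsilon z_1,\varepsilon^2z_2,\dots,\varepsilon^2z_n).$$

For small $\varepsilon>0$, the discs $L\psi^k(\Delta_k)$ lie in $X^0$ and miss all the discs of Step 2.

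The disc theorem says that two orientation-preserving embeddings of a closed $n$-disc in a connected oriented $n$-manifold without boundary differ by a compactly supported diffeomorphism [12, Chapter 8, Theorem 3.1]. Apply it to one disc at a time, in the complement of the others. We obtain a compactly supported diffeomorphism $\Phi$ of $X^0$ with $\Phi=L\psi^k$ on each $\Delta_k$. Extend it by the identity and let $f=f_2\circ\Phi^{-1}$. Then (i) holds, and $f\circ L=g$ on the domain of $g$.

For $\|a\|\le\rho$, define

$$N_a=\Big\{\Big(L(z),\frac{\tau}{\varepsilon(\|b\|-a_1)}\Big):(z,\tau)\in N\Big\},$$

and let $K$ be the union of the discs $L\psi^k(\Delta_k)$. At corresponding points $(x,t)$ and $(z,\tau)$,

$$(DL)^T\big(\nabla f(x)+t(x-a)\big)=\nabla g(z)+\tau\mathbf e_1+O(\varepsilon),$$

uniformly for $(z,\tau)\in N$ and $\|a\|\le\rho$. Neither $g$ nor $N$ depends on $\varepsilon$. So (10) gives (ii) once $\varepsilon$ is fixed small enough.

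*Step 4: polynomials.* Start from $f_0=\frac12\|x\|^2$, which is admissible by Lemma 2.1. Choose $R_1\ge R_0$ so that $D_{R_1}$ contains $K$ and the support of $f-f_0$. For $x\in X\setminus D_{R_1}$, let

$$e(x)=\min\Big\{\Big\|x+\sum_{i\in B(x)}y_i\nabla u_i(x)\Big\|:y_i\ge0\Big\}.$$

This semialgebraic function is positive by admissibility and lower semicontinuous by (4). Hence $e(x)\ge C_1\|x\|^{-C_2}$ for some constants $C_1,C_2>0$.

Let $Q$ be a polynomial close to $f$ in $C^2(\overline{D}_{R_1+2})$, and put

$$P=Q+\big(\|x\|/(R_1+1)\big)^{2k}.$$

Then $\nabla P=\nabla Q+\mu x$, where $\mu=2k\|x\|^{2k-2}/(R_1+1)^{2k}$.

A K-K-T point of $P$ with $R_1\le\|x\|\le R_1+2$ would satisfy $(1+\mu)e(x)\le\|\nabla Q(x)-x\|$. This is impossible if $Q$ is close enough to $f$. A K-K-T point with $\|x\|\ge R_1+2$ would satisfy $\mu e(x)\le\|\nabla Q(x)\|$. With $Q$ fixed, this is impossible for large $k$.

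For large $k$, the polynomial $P$ is also coercive and $C^2$-close to $f$ on $\overline{D}_{R_1}$. Its K-K-T points are then small perturbations of those of $f$, with the same indices. The slice of $N_a$ at $t=0$ does not depend on $a$, so (i) and (ii) hold for $P$ with the same sets $N_a$ and with $\eta_0/2$. □

**Theorem 2.1** *Assume (S). Let $f_0$ be admissible, let $\chi(X)\le0$, and let $\rho>0$. There is a smooth objective $f$, equal to $f_0$ outside a compact set, with the following property.*

*For every quasi-normal field $\xi$ there is $\delta>0$ such that, for every $M>0$, the path of the objective $Mf$ satisfies $\|x(s)\|\to\infty$ from every regular initial point with*

$$\|x^{(0)}\|\le\rho,\qquad\|c\|+\|c\|^2\le\delta M. \tag{11}$$

*If $f_0$ has no solution at infinity, neither has $f$. If the $u_i$ are polynomials, there is also a coercive polynomial with the stated property.*

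*Proof* Take $f$, $K$ and $\eta_0$ from Lemma 2.5. Given $\xi$, there is $C>0$ such that $\|E\|\le C(\|c\|+\|c\|^2)$ on $K\times[0,1]$. Put $\delta=\eta_0/(2C)$. With $t=\lambda/((1-\lambda)M)$, equation (6) for $Mf$ reads

$$\nabla f(x)+t(x-a)+\lambda E/M=0.$$

Under (11), this has no solution on the relative boundary of $N_a$. Along $\Gamma$ we have $t\to\infty$ as $s\to0$. So $\Gamma$ starts outside $N_a$ and never enters it. In particular, it has no limit point $(p,0)$ with $p$ of even index.

Suppose that $(q,0)$ is a limit point, with $q$ of odd index. Since $\partial_xh(q,0)=M\nabla^2f(q)$, the zeros near $(q,0)$ form a graph over the $\lambda$-axis on which $\det\partial_xh<0$. The part of this graph with small $\lambda>0$ must be the final part of $\Gamma$, traversed with $\lambda$ decreasing. But the $\lambda$-component of $-T$ is positive there, a contradiction.

By Lemma 2.2, $\Gamma$ has no finite limit point. Hence $\|x(s)\|\to\infty$. The assertion about solutions at infinity holds because $f=f_0$ outside a compact set. □

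For the converse we build hypersurfaces in $(x,\lambda)$-space that the path can cross only inward. Put $\Sigma_R=\{\sigma\in S^{n-1}:R\sigma\in X^0\}$. Orient $S^{n-1}\times R$ so that $(\sigma,\lambda,r)\mapsto(r\sigma,\lambda)$ preserves orientation for $r>0$.

**Lemma 2.6** *Assume (S), and suppose that $X$ has one end and $\chi(X)\ge1$. Let $f$ be admissible with radius $R_0$. Let $R>\max\{R_0,\|a\|\}$ be such that $X^0\setminus D_R$ has exactly one unbounded component. Then there is a smooth compactly supported map $\Psi:\Sigma_R\times(0,1)\to R^n$ such that every zero of $h(R\sigma,\lambda)+\Psi(\sigma,\lambda)$ has positive Jacobian determinant.*

*Proof* Put $g(\sigma,\lambda)=h(R\sigma,\lambda)$. Its zero set in $\Sigma_R\times(0,1)$ is compact by Lemma 2.2, because $S_R$ contains neither $a$ nor a K-K-T point.

*The total degree.* For small $\varepsilon>0$, consider $(X^0\cap\overline{D}_R)\times[\varepsilon,1-\varepsilon]$. The zeros of $h$ in this region form a compact set that misses the corners. After a small perturbation they form curves, oriented by (7), whose signed outward crossings of the boundary sum to zero. The top contributes $1$, the bottom contributes $-\chi(X)$ by Lemma 2.3, and the side contributes $\deg g$. Therefore

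$$\deg g=\chi(X)-1\ge0. \tag{12}$$

*The degree on each component.* At every $x\in X\setminus D_R$ there is a vector $V$ with $x^TV<0$ and $\nabla u_i(x)^TV<0$ for $i\in B(x)$. This follows from Gordan's theorem, $(A_2)$, and the failure of (8) with $\theta=0$. A partition of unity gives a smooth field with these properties, normalized by $x^TV=-\|x\|$. Its flow deformation retracts $X^0\setminus D_R$ onto $X^0\cap S_R$. So each component $O$ of $X^0\setminus D_R$ meets $S_R$ in exactly one component of $X^0\cap S_R$.

Suppose that $O$ is bounded. By Lemma 2.2, $h$ has no zeros over $O$ with $\lambda$ near $0$ or $1$. The same count of crossings, applied to $O\times[\varepsilon,1-\varepsilon]$, shows that $g$ has degree zero on the corresponding component of $\Sigma_R\times(0,1)$. Only one $O$ is unbounded. By (12), the degree of $g$ is thus nonnegative on every component.

*Removing negative zeros.* A small compactly supported perturbation makes the zeros of $g$ nondegenerate and finite in number. Since $n\ge2$, two zeros of opposite sign in one component lie inside an embedded disc that contains no other zero. On its boundary, $g/\|g\|$ has degree zero. By Hopf's theorem, a map $S^{n-1}\to S^{n-1}$ of degree zero extends over the disc [12, Chapter 5]. So both zeros can be removed by a change inside the disc. Repeating this removes all negative zeros. A smooth approximation of the total change is the required $\Psi$. □

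Call a family $\mathcal F$ of smooth objectives an *admissible family* if $\mathcal F=\bigcup_{k\ge1}\mathcal F_k$, where each $\mathcal F_k$ is compact for local $C^2$ convergence and its members are admissible with a common radius.

A single admissible objective is such a family. If the $u_i$ are polynomials, so is the set of all admissible polynomials. Indeed, the polynomials of degree at most $k$ that are admissible with radius $k$ form a semialgebraic set, and every semialgebraic set is a countable union of compact sets.

**Theorem 2.2** *Assume (S), and suppose that $X$ has one end and $\chi(X)\ge1$. Let $\hat\xi$ be a quasi-normal field and $\mathcal F$ an admissible family. Then there is a quasi-normal field $\xi$ such that the homotopy is globally convergent for $(f,\xi)$ for every $f\in\mathcal F$. This field may be chosen equal to $\hat\xi$ near $\partial X$ and on any prescribed ball.*

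*Proof* Write $\pi=(f,a,c)$, and let $h_\pi$ be the map (6) for the field $\hat\xi$. The set of all $\pi$ is a countable union of compact sets $\Omega_k$, in each of which the objectives have a common radius. Choose $R_k$ to which Lemma 2.6 applies for all $\pi\in\Omega_k$. We also require $R_{k+1}>R_k+1$ and that $D_{R_1}$ contain the prescribed ball.

*Step 1: one hypersurface.* Fix $k$, put $R=R_k$, and let $\bar\pi=(\bar f,\bar a,\bar c)\in\Omega_k$. Take $\Psi$ from Lemma 2.6 for $\bar\pi$ and extend it by zero. For $R\le r<r+\theta\le R+\delta$, consider

$$W=\{(x,\lambda)\in X^0\times(0,1]:\|x\|=r+\theta\lambda\}.$$

On $W$, the point $x$ determines $\lambda$. This allows a field that depends only on $x$ to produce the correction $\Psi(\sigma,\lambda)$. With $\mu=(\|x\|-r)/\theta$, put

$$\Xi(x)=\frac{u_1(x)^2}{\bar c_1^{\,2}(1-\mu)\mu^3}\,\Psi\Big(\frac{x}{\|x\|},\mu\Big)\quad\text{if }0<\mu<1,$$

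and $\Xi(x)=0$ otherwise. For small $\delta$, this is a smooth field with compact support in $X^0\cap\{r<\|x\|<r+\theta\}$. If $\hat\xi_1$ is replaced by $\hat\xi_1+\Xi$, the restriction of (6) to $W$ becomes

$$G(\sigma,\lambda)=h_\pi\big((r+\theta\lambda)\sigma,\lambda\big)+(c_1/\bar c_1)^2\,\Psi(\sigma,\lambda). \tag{13}$$

We claim that there are $\delta\in(0,1)$ and a neighborhood $U$ of $\bar\pi$ in $\Omega_k$ such that every zero of (13) has positive Jacobian determinant, for all $\pi\in U$ and all $r,\theta$ as above.

If not, there are zeros with nonpositive determinant for a sequence $(\pi,r,\theta)\to(\bar\pi,R,0)$. A subsequence of these zeros converges in $\Sigma_R\times(0,1)$. For zeros in the support of $\Psi$ this is clear. The others are zeros of $h_\pi$, and Lemma 2.2 applies, since $S_R$ contains neither $\bar a$ nor a K-K-T point of $\bar f$. Near the limit point, the maps (13) converge in $C^1$ to $h_{\bar\pi}(R\sigma,\lambda)+\Psi$. This contradicts Lemma 2.6 and proves the claim.

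*Step 2: all parameters.* Cover $\Omega_k$ by finitely many of these neighborhoods $U$. The claim holds for arbitrarily thin intervals $[r,r+\theta]$, so we can assign pairwise disjoint intervals to them. Do this for every $k$, and add all the resulting fields $\Xi$ to $\hat\xi_1$.

The supports lie in disjoint shells and form a locally finite family of compact subsets of $X^0$. The new field $\xi$ therefore agrees with $\hat\xi$ near $\partial X$, so it satisfies $(A_2)$ and $(A_3)$. Formula (13) remains valid on each of the hypersurfaces.

*Step 3: boundedness.* Let $f\in\mathcal F$, and let $w^{(0)}$ be regular for $(f,\xi)$. The parameter $\pi$ belongs to one of the chosen neighborhoods. Let $W$ be its hypersurface, and put $\ell=\|x\|-r-\theta\lambda$.

The coordinates $(\sigma,\lambda,\ell)$ are positively oriented. By (7), at a zero on $W$ the number $d\ell(T)$ has the sign of the Jacobian determinant of $G$, which is positive. Since $\Gamma$ runs in the direction $-T$, we have $d\ell/ds<0$ whenever $\Gamma$ meets $W$.

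However, $\ell<0$ at $(a,1)$, so at a first meeting we would have $d\ell/ds\ge0$. Thus $\Gamma$ never meets $W$, and $\|x(s)\|<r+\theta$ for all $s$. Lemma 2.2 gives global convergence. □

**Theorem 2.3** *Assume (S), and suppose that $X$ has one end.*

*(a) Suppose that some smooth objective has no solution at infinity. Then $\chi(X)>0$ if and only if every such objective $f$ has a quasi-normal field $\xi$ for which the homotopy is globally convergent.*

*(b) Suppose that the $u_i$ are polynomials. If $\chi(X)>0$, one quasi-normal field gives global convergence for all polynomials that are coercive on $X$. If $\chi(X)\le0$, there is one coercive polynomial for which no quasi-normal field gives global convergence.*

*Proof* Combine Lemma 2.1 with Theorems 2.1 and 2.2. In Theorem 2.1, take $M=1$ and choose $\rho$ with $X^0\cap D_\rho\ne\emptyset$. Then (11) defines a set of initial points of positive measure. □

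## 3 Algorithmic analysis

Theorem 2.1 concerns the exact path, so no improvement in the accuracy of a predictor-corrector method [17] avoids the failure. Nor does a random choice of initial point give a success probability that is uniform in the objective.

**Theorem 3.1** *Assume (S), let $f_0$ be admissible, and let $\chi(X)\le0$. Draw $w^{(0)}$ from any fixed probability density on $X^0\times R^m_{++}$, and let $\varepsilon>0$. There is an objective $f$ as in Theorem 2.1 such that, for every quasi-normal field and all sufficiently large $M$, the path of $Mf$ tends to infinity with probability at least $1-\varepsilon$.*

*Proof* Choose $\rho$ so that $\|x^{(0)}\|\le\rho$ and $\|c\|\le\rho$ hold together with probability at least $1-\varepsilon$. Apply Theorem 2.1 with $M\ge(\rho+\rho^2)/\delta$. □

Both alternatives of Theorem 2.3 occur in one simple family.

**Example 3.1** Let $n\ge3$, write $x=(x',x_n)$, and put

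$$g(x')=(\|x'\|^2-1)(4-\|x'\|^2),\qquad u_1=1-x_ng(x'),\qquad u_2=-x_n.$$

Then $X=\{x:1<\|x'\|<2,\ x_n\ge1/g(x')\}$, and $u_2$ is never active.

Take $\xi_1=\xi_2=(0,\dots,0,-1)^T$. On $\partial X$, both $\nabla u_1$ and $\xi_1$ have negative last component, which gives $(A_2)$. A downward ray from $\partial X$ does not return to $X$, which gives $(A_3)$. The set $X^0\cap\{x_n>R\}$ is connected for every $R\ge0$, and the rest of $X^0$ is bounded. So (S) holds and $X$ has one end.

Since $X$ is homotopy equivalent to $S^{n-2}$, we have $\chi(X)=1+(-1)^n$. For even $n$, one field solves all coercive polynomial problems on this non-contractible set. For odd $n$, one coercive polynomial defeats every field.

The same set also illustrates Theorem 2.3(a). Let $\vartheta$ be smooth and nondecreasing, equal to the identity near $0$, and constant on each of $(-\infty,-\frac12]$ and $[\frac12,\infty)$. Describe $X$ by the single constraint $u\le0$, where $u=\vartheta(u_1)$ for $x_n>0$ and $u=\vartheta(1)$ for $x_n\le0$. This function is smooth because $g$ is bounded above, and $\xi_1$ is still a quasi-normal field.

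We check that $f=x_n$ has no solution at infinity. Let $x^{(k)}\in X$ tend to infinity, so that $x_n^{(k)}\to\infty$. If $\nabla u(x^{(k)})=0$ for infinitely many $k$, the expression in (3) tends to $-\infty$ along those indices.

Otherwise $x_n^{(k)}g(x'^{(k)})\le\frac32$ for large $k$. A subsequence of $x'^{(k)}$ then tends to a point $p$ with $g(p)=0$ and $\nabla g(p)\ne0$. Choose $\zeta\in X$ with $\nabla g(p)^T(\zeta'-p)>0$. Along the subsequence,

$$(\zeta-x)^T\nabla u_1(x)=-x_n\nabla g(x')^T(\zeta'-x')-g(x')(\zeta_n-x_n)\to-\infty.$$

So for all $y^{(k)}\ge0$, the expression in (3) is eventually at most $\zeta_n-x_n^{(k)}$, which tends to $-\infty$. Thus $(A_1)$ holds.

## 4 Conclusions

The assumptions of [8] confine its convergence theorem to convex sets. On connected one-ended sets defined by smooth inequalities and satisfying the quasi-normal cone condition, a choice of field can replace the inequality $(A_5)$ exactly when the Euler characteristic is positive. When it is not positive, a single objective defeats all fields, and this half of the result needs no assumption on the ends.

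Theorem 2.2 is an existence result. The field it provides need not be polynomial, and we give no bound on the cost of constructing it. Explicit fields, and an exact criterion for sets with several ends, remain to be found.
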